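# Near-Perfect Quadruplet Similarity Guarantees Two Thirds of Triplets and Only Chance-Level Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triplet and Quadruplet Similarity Indices (TSI and QSI) admit distribution-free tail bounds, so either can certify that one pair of representations is more aligned than another. We ask what a high population QSI guarantees about other metrics. QSI scores the ranking of all distances, whereas TSI and Mutual Nearest Neighbors (MutualNN) only compare distances from a common anchor. Accordingly, a population QSI of exactly 1 forces a population TSI of 1. We show that this guarantee is discontinuous. As $\delta\downarrow0$, the smallest TSI compatible with QSI $\ge1-\delta$ is
$$\tfrac23-(1+o(1))\sqrt{\delta/2}.$$
For MutualNN with $k=\alpha N$ neighbors, the corresponding limit is exactly $\alpha$, the score of independent representations. Both results are sharp for cosine distance on finite-dimensional spheres. We give a condition under which the expected guarantees are restored, and exhibit one-dimensional representations on which the TSI and QSI tests certify opposite rankings.

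## 1 Introduction

Anonymous (2027) propose comparing representations through *population similarity*, the large-sample limit of an empirical score. Of the four metrics they study, only TSI and QSI (Soares et al., 2026) yield informative tests at practical sample sizes, and the two agree in their case study. This raises a question: does alignment certified by one metric carry over to another?

The most promising direction starts from QSI. If two representations rank all distances in nearly the same order, they should rank the distances from a typical anchor in nearly the same order too. The difficulty is that comparisons with a common anchor make up only an $O(1/N)$ fraction of all comparisons among $N$ points. It is therefore unclear whether a high QSI guarantees anything.

In this paper we determine what it guarantees. Our contributions are:

1. **Sharp Guarantee for TSI:** As QSI tends to 1, the worst-case TSI tends to $2/3$. We find the exact leading correction and give a non-asymptotic bound (Theorem 1).
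2. **Sharp Guarantee for MutualNN:** At every proportional neighborhood size, the worst-case MutualNN tends to its chance level (Theorem 2).
3. **A Condition for Transfer:** Both losses disappear when all anchors see approximately the same distribution of distances (Proposition 1).
4. **Certified Rank Reversals:** The TSI and QSI tests can reject in opposite directions with probability tending to one (Corollary 1).

## 2 Related Work

**Ordinal Similarity.** The closest work is Soares et al. (2026). They introduce both indices, give a four-point example with TSI $=1$ and QSI $=1/3$, and show that, without ties, perfect TSI is equivalent to perfect MutualNN at all scales. Anonymous (2027) control the sampling error of each metric separately. Ordinal embedding theory shows that exact ordinal constraints asymptotically determine a Euclidean configuration, in fixed dimension and under regularity conditions (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017). We know of no earlier distribution-free guarantee on TSI or MutualNN from an imperfect QSI.

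**Inequalities Between Rank Correlations.** Without ties, population QSI is a rescaled Kendall correlation between distances. TSI is its rowwise version, studied earlier by Dietz (1983) and de Vries (1993). Classical inequalities compare different coefficients on the *same* two rankings (Daniels, 1950; Diaconis & Graham, 1977; Schreyer et al., 2017). We instead compare a symmetric matrix with its rows. Our proofs use the Diaconis–Graham inequality and the covering argument behind the Hardy–Littlewood maximal inequality.

## 3 Notation and Background

A *population* is a joint distribution $\mathcal D_{XY}$ together with measurable symmetric distances $d_X,d_Y$. The letters $a,b,c,a',b'$ denote independent draws from $\mathcal D_{XY}$. An *edge* $e=ab$ has lengths $d_X(e)$ and $d_Y(e)$. Edges $e,f$ are *concordant* if
$$\operatorname{sign}\big(d_X(e)-d_X(f)\big)=\operatorname{sign}\big(d_Y(e)-d_Y(f)\big),$$
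and *discordant* otherwise.

**Definition 1 (Population TSI and QSI).**
$$\mathrm{TSI}^*=\mathbb P(ab,\,ac\text{ concordant}),\qquad \mathrm{QSI}^*=\mathbb P(ab,\,a'b'\text{ concordant}).$$

The empirical scores converge in probability to these values (Anonymous, 2027, Corollary 1).

A population is *tie-free* if, in each space, the length of $ab$ almost surely differs from those of $ac$ and $a'b'$. For such populations, define the *global* and *local ranks*
$$U(ab)=\mathbb P_{a',b'}\big(d_X(a'b')<d_X(ab)\big),\qquad U_a(b)=\mathbb P_c\big(d_X(ac)<d_X(ab)\big).$$
Define $V(ab)$ and $V_a(b)$ in the same way from $d_Y$. Global ranks are uniform on $[0,1]$, and local ranks are uniform given $a$. Almost surely, ranks order edges as their lengths do.

The empirical $\mathrm{MutualNN}_k$ is the average fraction of a point's $k$ nearest neighbors shared by the two spaces (Huh et al., 2024). We take $k$ proportional to $N$, the regime that Koepke et al. (2026) found to be stable across sample sizes.

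**Definition 2 (Population MutualNN at Scale $\alpha$).** For a tie-free population and $\alpha\in(0,1)$,
$$\mathrm{MutualNN}^*_\alpha=\tfrac1\alpha\,\mathbb P\big(U_a(b)\le\alpha,\ V_a(b)\le\alpha\big).$$

This is the limit of $\mathbb E[\mathrm{MutualNN}_{k}]$ for $k=\lfloor\alpha N\rfloor$. Indeed, that expectation is $(N-1)/k$ times the probability that $b$ is a shared neighbor of $a$, and empirical local ranks converge by the law of large numbers. Independent representations score $\alpha$.

## 4 Transferring Alignment Guarantees Between Metrics

### 4.1 From QSI to TSI

The best distribution-free guarantee is
$$\psi(\delta)=\inf\{\mathrm{TSI}^*:\ \mathrm{QSI}^*\ge1-\delta\},$$
where the infimum ranges over all populations, with or without ties.

**Theorem 1 (Sharp Guarantee for TSI).**

*(a) $\psi(0)=1$.*

*(b) Every population satisfies $\mathrm{TSI}^*\ge\frac23-\sqrt{32\,(1-\mathrm{QSI}^*)}$.*

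*(c) As $\delta\downarrow0$,*
$$\psi(\delta)=\tfrac23-(1+o(1))\sqrt{\delta/2}.$$
*The same expansion holds when the infimum is restricted to tie-free populations on finite-dimensional unit spheres, with Euclidean or cosine distance.*

The proof is in Appendix C.1.

**Why Two Thirds?** Number $n$ points and let each edge be *owned* by its larger endpoint. In both spaces, sort the edges by owner, but list the edges of each owner in opposite orders. Disjoint edges have different owners, so the empirical QSI is 1. In every triangle exactly two sides share an owner, so the empirical TSI is $2/3$.

Informally, an anchor can rearrange its edges without affecting QSI only if they occupy a narrow range of global ranks. Few edges can lie in such a range for both endpoints, and a triangle has at most one vertex that owns both of its sides. The square-root correction comes from the rare edges that are moved across the ranges of both endpoints.

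### 4.2 From QSI to MutualNN

A TSI of $2/3$ is still above the chance level $1/2$. One might therefore expect a guaranteed excess of shared neighbors, but there is none at any prescribed scale.

**Theorem 2 (Sharp Guarantee for MutualNN).** *Fix $\alpha\in(0,1)$. Every tie-free population satisfies*
$$\mathrm{MutualNN}^*_\alpha\ge\alpha-\tfrac3\alpha\,(1-\mathrm{QSI}^*)^{1/3}.$$
*Conversely, there are tie-free populations on finite-dimensional unit spheres with $\mathrm{QSI}^*\to1$ and $\mathrm{MutualNN}^*_\alpha\to\alpha$.*

The proof is in Appendix C.2. For example, at $k=N/100$, two representations can agree on all but an arbitrarily small fraction of quadruplets while sharing about 1% of their neighbors.

### 4.3 When Does the Expected Guarantee Hold?

Define the *anchor heterogeneity*
$$h=\mathbb E|U_a(b)-U(ab)|+\mathbb E|V_a(b)-V(ab)|.$$
Each term depends on one representation only. It vanishes when all anchors see the same distribution of distances.

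**Proposition 1 (Transfer Under Homogeneity).** *A tie-free population with $\mathrm{QSI}^*=1-\delta$ satisfies*
$$1-\mathrm{TSI}^*\le2(\delta+h),\qquad 1-\mathrm{MutualNN}^*_\alpha\le\tfrac1\alpha\sqrt{(\delta+h)/2}.$$

The proof, in Appendix C.3, is a direct application of the Diaconis–Graham inequality.

## 5 Examples

### 5.1 QSI Can Mistake a Representation for Its Norm

Let $W$ be uniform on $[0,1]$. Independently, let $\Theta$ be uniform on the $d+1$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Using Euclidean distances, compare
$$x=e^{\beta W}\Theta\qquad\text{with}\qquad y=\|x\|.$$

Fix draws with distinct values of $W$ and let $\beta\to\infty$. If just one of two edges contains the point of largest norm, that edge is eventually longer in both spaces. This covers all quadruplets and two thirds of the triplets. In the remaining triplets, say $W_a>W_b>W_c$,
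$$\|x_a-x_b\|^2-\|x_a-x_c\|^2=-2\|x_a\|\|x_b\|\big(\langle\Theta_a,\Theta_b\rangle+o(1)\big).$$
In $Y$, the point $b$ is the closer one. The spaces thus eventually agree exactly when $\Theta_a=\Theta_b$. By dominated convergence,
$$\mathrm{QSI}^*\to1,\qquad \mathrm{TSI}^*\to\frac23+\frac1{3(d+1)}.$$
The discontinuity already occurs on the real line, where the limit is $5/6$.

### 5.2 Statistically Grounded Rankings Can Point in Opposite Directions

Consider testing whether one population score exceeds another by more than $t\ge0$. For samples of size $N$ and an observed gap $\Delta>t$, Corollary 2 and Theorem 2 of Anonymous (2027) bound the p-value by
$$2\exp\big(-\lfloor N/m\rfloor(\Delta-t)^2/2\big),$$
with $m=3$ for TSI and $m=4$ for QSI.

**Corollary 1 (Certified Rank Reversal).** *For every $0\le t<1/6$ there are populations $A,B$ on $\mathbb R\times\mathbb R$ with the following property. At any fixed level, with probability tending to one, the TSI test certifies that $A$ exceeds $B$ by more than $t$, while the QSI test certifies that $B$ exceeds $A$ by more than $t$.*

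The proof is in Appendix C.4. The two gaps there approach $1/6$ and $1/4$. Observing these gaps at $N=1{,}000$ and $t=0$ gives p-value bounds below $0.02$ and $0.001$.

## 6 Conclusion

Near-perfect agreement on the global ranking of distances guarantees two thirds of anchored comparisons and only chance-level neighborhood overlap. These are population-level gaps, so more data cannot close them. A conclusion drawn from QSI should be extended to anchored metrics only after computing them, or after checking that anchor heterogeneity is small.

## References

Anonymous. Population similarity enables statistically grounded comparisons of representation alignment. Under review at *ICLR*, 2027.

E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 23, 2017.

H. E. Daniels. Rank correlation and population models. *J. R. Stat. Soc. B*, 12, 1950.

H. de Vries. The rowwise correlation between two proximity matrices and the partial rowwise correlation. *Psychometrika*, 58, 1993.

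P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 39, 1977.

E. J. Dietz. Permutation tests for association between two distance matrices. *Systematic Zoology*, 32, 1983.

M. Huh, B. Cheung, T. Wang, and P. Isola. Position: The platonic representation hypothesis. *ICML*, 2024.

M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

A. S. Koepke, D. Zverev, S. Ginosar, and A. A. Efros. Back into Plato's cave: Examining cross-modal representational convergence at scale. arXiv:2604.18572, 2026.

M. Schreyer, R. Paulin, and W. Trutschnig. On the exact region determined by Kendall's τ and Spearman's ρ. *J. R. Stat. Soc. B*, 79, 2017.

D. Soares, P. Gawade, A. Dittadi, and E. Szczurek. Scalable and interpretable representation alignment with ordinal similarity. *ICML*, 2026. arXiv:2606.16379.

# Appendix

Appendix A discusses limitations, Appendix B collects three lemmas, and Appendix C proves the results of the main text.

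## A Limitations

Our results are worst-case statements, and we do not measure the gaps on trained models. Both representations and their dimension vary along the extremal sequences. We do not determine the exact guarantees in a fixed dimension. The constant $32$ in Theorem 1(b) and the exponent $1/3$ in Theorem 2 are not claimed to be optimal.

## B Preliminaries

Given two linear orders on the edges of the complete graph $K_n$, let $T_n$ and $Q_n$ be the concordant fractions of adjacent and of disjoint pairs of edges. Let $L_{n,k}$ count the pairs $(i,j)$ such that $ij$ is among the first $k$ edges at $i$ in the first order but not in the second.

**Lemma 1 (Finite Orders and Populations).**

*(i) For any two such orders there is a tie-free population on unit spheres in $\mathbb R^{n+2}$ with $|\mathrm{TSI}^*-T_n|\le3/n$ and $|\mathrm{QSI}^*-Q_n|\le6/n$. If $k=\alpha n+O(1)$, it also satisfies*
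$$\alpha(1-\mathrm{MutualNN}^*_\alpha)=L_{n,k}/n^2+O(1/n).$$

*(ii) The pair $(\mathrm{TSI}^*,\mathrm{QSI}^*)$ of any population is a limit of such pairs for tie-free populations.*

*Proof.* (i) Let $r(ij)$ be the rank of $ij$ in the first order. For small $\eta>0$, the matrix with unit diagonal and off-diagonal entries $-\eta\,r(ij)$ is positive definite. It is therefore the Gram matrix of unit vectors $p_1,\dots,p_n\in\mathbb R^n$. For independent uniform $I\in\{1,\dots,n\}$ and $S\in[0,1]$, set
$$x=\big(\sqrt{1-\varepsilon^2}\,p_I,\ \varepsilon\cos S,\ \varepsilon\sin S\big).$$
Construct $y$ from the second order using the same $I,S$.

For small $\varepsilon$, edges are ordered first by the rank of their index pair, with equal indices having rank zero, and then by $|S-S'|$. The population is thus tie-free. Three or four draws repeat an index with probability at most $3/n$ or $6/n$, which gives the first two claims. If $j$ is the $r$-th neighbor of $i$, the corresponding local rank lies in $[r/n,(r+1)/n]$, which gives the third.

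(ii) By consistency, there are samples of size $n\to\infty$ whose empirical scores converge to the population scores. Enumerate the edges of each sample by an index $\xi$. Order them lexicographically by $(d_X,-d_Y,\xi)$ and by $(d_Y,-d_X,\xi)$. A tie in one space becomes a discordance, and a tie in both becomes a concordance, so both scores are preserved. Now apply (i). ∎

**Lemma 2 (Diaconis & Graham, 1977).** *Let $(U,V)$ have uniform marginals on $[0,1]$. Let $p$ be the probability that $(U-U')(V-V')<0$ for an independent copy $(U',V')$. Then*
$$\mathbb E|U-V|\le p\le2\,\mathbb E|U-V|.$$

*Proof.* Given $(U,V)$, we have $U-V=\mathbb P(U'<U)-\mathbb P(V'<V)$, whose absolute value is at most the conditional probability of discordance. Conversely, discordance requires $U'$ to lie between $U$ and $V$, or $V$ to lie between $U'$ and $V'$. Each event has probability $\mathbb E|U-V|$. ∎

**Lemma 3 (Two Anchors Rarely Concentrate on the Same Interval).** *Let $\mu_a,\nu_b$ be sub-probability measures on $\mathbb R$ depending measurably on independent $a,b$. Put $\mu=\mathbb E\mu_a$ and $m=\mathbb E\nu_b(\mathbb R)$. If $J$ is a bounded open interval, possibly empty, depending measurably on $(a,b)$, then*
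$$\mathbb E\min\{\mu_a(J),\nu_b(J)\}\le2\sqrt{m\,\mathbb E\mu(J)}.$$

*Proof.* Let $O_b(t)$ be the union of the bounded open intervals $I$ with $\nu_b(I)>t\mu(I)$. Intervals with rational endpoints give the same union, which ensures measurability. Any compact subset of $O_b(t)$ has a minimal finite cover by such intervals, and this cover contains each point at most twice. Hence $\mu(O_b(t))\le2\nu_b(\mathbb R)/t$.

For $\lambda>0$, define
$$w_b(u)=\int_\lambda^\infty\frac{\lambda}{t^2}\,\mathbb I[u\in O_b(t)]\,dt,\qquad\text{so that}\qquad\int w_b\,d\mu\le\frac{\nu_b(\mathbb R)}\lambda.$$
If $\nu_b(J)>\lambda\mu(J)$, then $w_b\ge1-\lambda\mu(J)/\nu_b(J)$ on $J$. It follows that
$$\min\{\mu_a(J),\nu_b(J)\}\le\lambda\mu(J)+\int w_b\,d\mu_a.$$
This inequality is immediate if $\nu_b(J)\le\lambda\mu(J)$. By independence, its right side has expectation at most $\lambda\mathbb E\mu(J)+m/\lambda$. Optimize over $\lambda$. ∎

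**Displacements.** For a tie-free population, write $\delta=1-\mathrm{QSI}^*$, $D=V-U$ and $s=|D|$. Lemma 2 gives $\mathbb Es\le\delta$. If $e,f$ are discordant and $U(e)<U(f)$, then $V(e)>V(f)$, so
$$0<U(f)-U(e)<D(e)-D(f)\le s(e)+s(f).\tag{1}$$
From now on, $\mu_a$ denotes the law of $U(ac)$ given $a$. Its average is Lebesgue measure on $[0,1]$.

## C Proofs

### C.1 Sharp Guarantee for TSI

#### C.1.1 Perfect QSI

Let $H_X(r)=\mathbb E\operatorname{sign}(r-d_X(a'b'))$, and define $H_Y$ likewise. If $\mathrm{QSI}^*=1$, then $H_X(d_X(ab))=H_Y(d_Y(ab))$ almost surely.

The function $H_X$ is non-decreasing, and $H_X(r)=H_X(r')$ with $r<r'$ forces $\mathbb P(d_X(ab)\in[r,r'])=0$. Removing its countably many intervals of constancy thus leaves a set of full measure on which it is strictly increasing. The same holds for $H_Y$. Hence $ab$ and $ac$ are almost surely concordant, which proves (a). ∎

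#### C.1.2 The Non-Asymptotic Bound

By Lemma 1(ii), we may assume that the population is tie-free. Let $K\in\{0,1,2,3\}$ count the discordant pairs of sides of the triangle $abc$. Then $\mathbb EK=3(1-\mathrm{TSI}^*)$. Define
$$J(e)=\big(V(e)-s(e),\ V(e)+s(e)\big).$$

Suppose that $K\ge2$, and label the sides so that $U(e)<U(f)<U(g)$. Then $e,g$ are discordant. Otherwise the other two pairs would be discordant, giving $V(e)>V(f)>V(g)$, a contradiction.

If $s(e)\ge s(g)$, then (1) forces $D(e)>0$. In that case $J(e)=(U(e),U(e)+2s(e))$, which contains $U(f)$ and $U(g)$ by (1). If $s(g)>s(e)$, then symmetrically $J(g)$ contains $U(e)$ and $U(f)$. So one of the three rotations of the event
$$\mathcal E=\{K\ge2,\ \ U(ac),U(bc)\in J(ab)\}$$
occurs. By exchangeability,
$$\tfrac23-\mathrm{TSI}^*=\tfrac13\mathbb E[K-1]\le\mathbb E\big[(K-1)\mathbb I_{\mathcal E}\big]-\tfrac13\mathbb P(K=0).\tag{2}$$

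For any measurable set $B$ of edges, apply Lemma 3 with $\nu_b(I)=\mathbb P_c(bc\in B,\ U(bc)\in I)$. Since $J(ab)$ has expected length at most $2\delta$,
$$\mathbb P(\mathcal E,\ bc\in B)\le\sqrt{8\delta\,\mathbb P(B)}.\tag{3}$$
The same bound holds with $ac$ in place of $bc$. Taking $B$ to be all edges and using $K-1\le2$ in (2) proves (b). ∎

#### C.1.3 The Sharp Lower Bound

We show that, uniformly over tie-free populations,
$$\tfrac23-\mathrm{TSI}^*\le(1+o(1))\sqrt{\delta/2}\qquad\text{as }\delta\to0.$$
Lemma 1(ii) then extends this to all populations, which gives the lower bound in (c).

We may assume $\mathrm{TSI}^*\le2/3$ and $0<\delta<1$. Then (2) and (3) give $\mathbb P(K=0)\le3\sqrt{32\delta}$. Set
$$\theta=\delta^{7/8},\qquad\sigma=\delta^{3/4},\qquad\gamma=\delta^{1/16}.$$
Call $a$ *heavy at $u$* if $\mu_a((u-2\theta,u+2\theta))>\gamma$. For a fixed interval $I$, Markov's inequality gives
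$$\mathbb P(a\text{ is heavy at some point of }I)\le(|I|+4\theta)/\gamma.\tag{4}$$

**Step 1: Most edges have a heavy endpoint.** Let $B_0$ be the set of edges $e$ with neither endpoint heavy at $U(e)$. By Jensen's inequality, $\mathbb P(ab,ac\in B_0)\ge\mathbb P(B_0)^2$. Every pair of sides includes $ab$ or $ac$. So on this event, (1) leaves three possibilities:

- $K=0$.
- Some side has $s>\theta$, which has probability at most $3\delta/\theta$.
- Some $e\in\{ab,ac\}$ lies in $B_0$, and another side has its $U$-value at distance less than $2\theta$ from $U(e)$. Conditioning on $e$ bounds the probability by $2\gamma$ for each choice of $e$.

Thus
$$\mathbb P(B_0)^2\le3\sqrt{32\delta}+3\delta/\theta+4\gamma=o(1).$$
The set $B=B_0\cup\{s>\theta\}$ then also has probability $o(1)$.

**Step 2: Three negligible events.** We remove the following parts of $\mathcal E$.

1. The edge $ac$ or $bc$ lies in $B$. By (3), this part has probability $o(\sqrt\delta)$.
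2. The point $c$ is heavy somewhere in $J(ab)$. Conditioning on $a,b$ and using (4) bounds the probability by $(2\delta+4\theta)/\gamma=o(\sqrt\delta)$.
3. The points $a$ and $b$ are heavy at locations within $2\sigma$ of each other.

To bound the third part, fix $a$ and take a maximal $4\theta$-separated set of its heavy locations. The corresponding windows are disjoint, so the set has at most $1/\gamma$ elements. The point $b$ must then be heavy in one of at most $1/\gamma$ intervals of length $8\theta+4\sigma$. By (4), this has probability at most $(12\theta+4\sigma)/\gamma^2=O(\delta^{5/8})$.

Let $\mathcal E'$ be what remains of $\mathcal E$. Say that $a$ *owns* $ac$ if $s(ac)\le\theta$, $a$ is heavy at $U(ac)$, and $c$ is not. On $\mathcal E'$, the point $a$ owns $ac$, the point $b$ owns $bc$, and
$$|U(ac)-U(bc)|>2\sigma.$$
Both values lie in $J(ab)$, so $s(ab)>\sigma$. Also, (1) shows that $ac$ and $bc$ are concordant. Hence $K=2$ on $\mathcal E'$, with $ab$ discordant with both other sides. Inequality (2) becomes
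$$\tfrac23-\mathrm{TSI}^*\le\mathbb P(\mathcal E')+o(\sqrt\delta).\tag{5}$$

**Step 3: The main term.** Let $\omega_a(I)=\mathbb P_c(a\text{ owns }ac,\ U(ac)\in I)$ and $\omega=\mathbb E\omega_a$. An edge has at most one owner, and its endpoints are exchangeable. For a random edge $f$, this gives
$$2\omega(I)\le\mathbb P\big(U(f)\in I,\ s(f)\le\theta\big),\qquad\text{and in particular}\qquad\omega(\mathbb R)\le\tfrac12.$$

For an edge $e$, let $u\le v$ be the values $U(e),V(e)$ in increasing order. Put $J'(e)=(u-\theta,v+\theta)$ if $s(e)>\sigma$, and $J'(e)=\emptyset$ otherwise. Suppose that $s(e)>\sigma$ and $s(f)\le\theta$. Then:

- If $U(f)\notin J'(e)$, both ranks of $f$ lie on the same side of $(u,v)$, so $f$ is not discordant with $e$.
- If $U(f)\in(u+\theta,v-\theta)$, both ranks of $f$ lie in $(u,v)$, so $f$ is discordant with $e$.

The rest of $J'(e)$ has length at most $4\theta$. For independent edges $e,f$, it follows that
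$$2\,\mathbb E\omega(J'(e))\le4\theta\,\mathbb P(s(e)>\sigma)+\mathbb P\big(e,f\text{ discordant},\ s(e)>s(f)\big)\le4\delta^{9/8}+\frac\delta2.$$
The last step uses Markov's inequality and the symmetry between $e$ and $f$.

On $\mathcal E'$, both $U(ac)$ and $U(bc)$ lie in $J'(ab)$. Lemma 3 therefore yields
$$\mathbb P(\mathcal E')\le\mathbb E\min\{\omega_a(J'(ab)),\,\omega_b(J'(ab))\}\le2\sqrt{\tfrac12\,\mathbb E\omega(J'(ab))}\le\sqrt{\delta/2+4\delta^{9/8}}.$$
Together with (5), this proves the claim. ∎

#### C.1.4 The Matching Construction

Fix $\ell\in(0,1)$. Call an edge $ij$ of $K_n$, with $i<j$, a *bridge* if $j-i\le\ell n$. Order the edges lexicographically by the following keys:

| Edge $ij$ | First order | Second order |
|---|---|---|
| Not a bridge | $(j,\ i)$ | $(j,\ -i)$ |
| Bridge | $(j,\ i)$ | $(i,\ -n-j)$ |

**Adjacent edges.** Consider a triangle $g<i<j$. If $ij$ is not a bridge, then neither is $gj$, and these two edges are discordant. If $ij$ is a bridge and $gi$ is not, then $ij$ comes last in the first order and first in the second. Hence
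$$K\ge1+\mathbb I[ij\text{ is a bridge}]-2\,\mathbb I[gi\text{ and }ij\text{ are bridges}].$$
For a uniformly random triangle, the first event has limiting probability $1-(1-\ell)^3\ge3\ell-3\ell^2$. The second has limiting probability at most $6\ell^2$. Thus
$$\limsup_{n\to\infty}T_n\le\tfrac23-\ell+5\ell^2.$$

**Disjoint edges.** Consider disjoint edges $ij$ and $i'j'$ with larger endpoints $j'<j$. They can be discordant only if $ij$ is a bridge and $i<j'<j$. In the limit, $(x,z)=(j/n,(j-i)/n)$ has density at most $2$. The larger endpoint of an independent edge, divided by $n$, falls in $(x-z,x)$ with limiting probability at most $2xz$. Either edge may play the role of $ij$, so
$$\limsup_{n\to\infty}(1-Q_n)\le2\int_0^1\!\!\int_0^\ell2\cdot2xz\,dz\,dx=2\ell^2.$$

Apply Lemma 1(i) and let $\ell\uparrow\sqrt{\delta/2}$. This gives
$$\psi(\delta)\le\tfrac23-\sqrt{\delta/2}+\tfrac52\delta,$$
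using only tie-free populations on spheres. The proof of Theorem 1 is complete. ∎

### C.2 Sharp Guarantee for MutualNN

#### C.2.1 The Lower Bound

Let $p(a)$ and $q(a)$ be the lower $\alpha$-quantiles of $U(ab)$ and $V(ab)$ given $a$. Say that $b$ *leaves* if $U(ab)\le p(a)$ and $V(ab)>q(a)$. Say that it *enters* if $U(ab)>p(a)$ and $V(ab)\le q(a)$. Given $a$, these events have the same probability $L(a)$, and
$$\mathbb EL=\alpha(1-\mathrm{MutualNN}^*_\alpha).$$

It suffices to prove $\mathbb EL\le\alpha(1-\alpha)+3\delta^{1/3}$. If $\delta=0$, then $U=V$ almost surely and $L=0$, so assume $\delta>0$. Replacing $(U,V,\alpha)$ by $(1-U,1-V,1-\alpha)$ preserves $L$ and $s$, so assume also $\alpha\le1/2$.

**Step 1: Two bounds at each anchor.** Fix $\theta>0$ and define
$$A_-(a)=\mathbb P_b\big(U(ab)<p(a)-2\theta\big),\qquad A_+(a)=\mathbb P_b\big(U(ab)>p(a)+2\theta\big).$$
Let $m(a)=\mathbb P_b(s(ab)>\theta)$, so that $\mathbb Em\le\delta/\theta$. We claim that
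$$L-m\le\alpha-A_-,\qquad L-m\le1-\alpha-A_+.\tag{6}$$

Both right sides are non-negative, so suppose $L(a)>m(a)$. Then some leaving point and some entering point have $s\le\theta$. Every leaving edge is discordant with every entering edge. By (1), every leaving point with $s\le\theta$ therefore has $U(ab)\in(p(a)-2\theta,p(a)]$. Likewise, every entering point with $s\le\theta$ has $U(ab)\in(p(a),p(a)+2\theta)$. Each of these two sets has probability at least $L-m$, which proves (6).

**Step 2: Few edges are near both thresholds.** Let $\mathcal F$ be the event that $U(ab)$ is within $2\theta$ of both $p(a)$ and $p(b)$. Partition $\mathbb R$ into the intervals $[4\theta i,4\theta(i+1))$, and put
$$\pi_i=\mathbb P\big(p(a)\in[4\theta i-2\theta,\ 4\theta i+6\theta)\big).$$
Then $\sum_i\pi_i=2$. Since $a,b$ are independent and $U(ab)$ is uniform,
$$\mathbb P(\mathcal F)\le\sum_i\min\{\pi_i^2,4\theta\}\le2\sqrt\theta\sum_i\pi_i=4\sqrt\theta.$$

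**Step 3: Averaging.** Rank the anchors by $p$, breaking ties with independent uniform labels. The resulting rank $\rho(a)$ is uniform on $[0,1]$. Put $w(a)=1/2$ if $\rho(a)\le2\alpha$, and $w(a)=1$ otherwise. Combining the bounds in (6) with weights $w$ and $1-w$ gives
$$\mathbb EL\le2\alpha(1-\alpha)+\delta/\theta-\mathbb E\big[wA_-+(1-w)A_+\big].$$
The last expectation equals
$$\mathbb E\Big[w(b)\,\mathbb I[U(ab)<p(b)-2\theta]+(1-w(a))\,\mathbb I[U(ab)>p(a)+2\theta]\Big].$$

Consider the event that $\rho(a)<\rho(b)$ and $\rho(a)\le2\alpha$, which has probability $2\alpha(1-\alpha)$. On it, both weights are at least $1/2$ and $p(a)\le p(b)$. At least one indicator then equals one, unless $\mathcal F$ occurs. The expectation is thus at least $\alpha(1-\alpha)-2\sqrt\theta$, and
$$\mathbb EL\le\alpha(1-\alpha)+\delta/\theta+2\sqrt\theta.$$
Take $\theta=\delta^{2/3}$. ∎

#### C.2.2 The Matching Construction

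First let $\alpha\le1/2$ and $k=\lfloor\alpha(n-1)\rfloor$. Call $\{1,\dots,2k+1\}$ the *core*. An edge within the core is owned by the endpoint farther from $k+1$, with ties resolved arbitrarily. Every other edge is owned by its larger endpoint.

Sort edges by the index of their owner in both orders, listing each owner's edges in opposite orders. Disjoint edges have different owners, so $Q_n=1$.

At a vertex $j$, let $n_-$ and $n_+$ count the incident edges owned by smaller and by larger vertices. In both orders these edges come first and last, respectively, and the block between them is reversed. So $j$ contributes
$$\max\big\{0,\ \min(k-n_-,\ n-1-k-n_+)\big\}$$
to $L_{n,k}$. There are two cases:

- Outside the core, $n_-=0$ and $n_+=n-j$. The contribution is $k$.
- Inside the core, put $r=|j-k-1|$. Then $n_-\le k-r+1$ and $n_+\le k-r+1+(n-2k-1)$. The contribution is at least $r-1$.

Summing over $j$ gives
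$$L_{n,k}\ge k(n-k)-2k-1=\alpha(1-\alpha)n^2-O(n).$$
For $\alpha>1/2$, use the construction for $1-\alpha$ and reverse both orders. This exchanges $L_{n,k}$ with $L_{n,n-1-k}$.

Lemma 1(i) now gives populations with $\mathrm{QSI}^*\to1$ and $\limsup\mathrm{MutualNN}^*_\alpha\le\alpha$. By the lower bound, the limit equals $\alpha$. ∎

### C.3 Transfer Under Homogeneity

The triangle inequality and $\mathbb Es\le\delta$ give $\mathbb E|U_a(b)-V_a(b)|\le\delta+h$. Applying Lemma 2 conditionally on $a$ proves the bound for TSI.

For MutualNN, fix $a$. The leaving set has probability $L(a)$, and local ranks are uniform. Hence $\alpha-U_a(b)$ and $V_a(b)-\alpha$ each integrate to at least $L(a)^2/2$ over this set. The same argument applies to the entering set with the two spaces exchanged. Therefore $2\,\mathbb EL^2\le\delta+h$, and Jensen's inequality finishes the proof. ∎

### C.4 Certified Rank Reversal

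Let $B$ be the example of Section 5.1 with $d=1$, so that $(\mathrm{TSI}^*,\mathrm{QSI}^*)\to(5/6,1)$ as $\beta\to\infty$.

For $A$ we adapt the two-cluster example of Soares et al. (2026). Let $C\in\{0,1\}$ and $S\in[0,1]$ be independent and uniform. For $\varepsilon\in(0,1)$, set
$$x=10C+\varepsilon^{C}S,\qquad y=10C+\varepsilon^{1-C}S.$$
Every anchor ranks its own cluster first and orders each cluster identically in the two spaces. Hence $\mathrm{TSI}^*=1$.

As $\varepsilon\to0$, only two kinds of disjoint pairs contribute discordances:

- With probability $1/8$, one edge lies within each cluster. Such a pair is discordant in the limit.
- With probability $1/4$, both edges join the clusters. Their limiting orders in $X$ and $Y$ depend on endpoints in different clusters, so they are discordant with probability $1/2$.

Thus $\mathrm{QSI}^*\to3/4$. Fix $\varepsilon$ small and $\beta$ large enough that both population gaps exceed $t$. The observed gaps converge in probability to the population gaps, so both p-value bounds converge in probability to zero. ∎
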